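# On sharp thresholds and universal bounds for spectral embedding performance in stochastic block model graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cape, Tang and Priebe compare adjacency spectral embedding (ASE) with Laplacian spectral embedding (LSE) through a ratio $\rho^\star$ of Chernoff informations, where $\rho^\star>1$ favors ASE. Their main theorem evaluates $\rho^\star$ for homogeneous balanced block models. We treat arbitrary numbers of blocks, block sizes and connection patterns. Among models with equal expected degrees and edge probabilities in $[\alpha,\beta]$, LSE is always preferred if and only if $8\beta-\alpha\le3$, and ASE is always preferred if and only if $8\alpha-\beta\ge3$. With unequal degrees, no interval forces either preference. Nevertheless, every full rank model satisfies $(1-\beta)/4<\rho^\star<\kappa^2/(1-\beta)$ for an explicit constant with $1.02<\kappa^2<1.023$, and both constants are optimal. In particular, LSE does not dominate ASE in the sparse limit. We also extend the closed form for $\rho^\star$ to all equal-degree models with two edge probabilities.

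## 1 Preface

In a stochastic block model (SBM; Holland et al., 1983), hidden vertex labels determine the edge probabilities. The labels are commonly estimated by clustering a spectral embedding of the adjacency matrix or of the normalized Laplacian. A rule of thumb recommends the Laplacian for sparse graphs and the adjacency matrix for denser ones. Working with the Chernoff criterion behind this rule, we determine when edge density decides the comparison and how much the wrong choice can cost.

The material is arranged in six further sections.

- Section 2 gives the model and reviews earlier work.
- Section 3 fixes notation and recalls the limiting covariances.
- Section 4 defines $\rho^\star$ and rewrites it in block coordinates.
- Section 5 states the results.
- Section 6 discusses their scope.
- Section 7 contains the proofs.

## 2 Introduction

**Definition 1 (Stochastic block model).** A *model* is a pair $(B,\pi)$, where $K\ge2$, the matrix $B\in(0,1)^{K\times K}$ is symmetric with distinct rows, and $\pi$ is a positive probability vector. The $n$ vertices receive independent labels $\tau_i\sim\pi$. Given the labels, edges appear independently with probabilities $B_{\tau_i\tau_j}$. The model has *full rank* if $B$ is invertible. It is *regular* if $B\pi$ is a constant vector, that is, if all blocks have the same expected degree. ▲

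Sarkar and Bickel (2015) studied how normalization affects spectral clustering with two blocks. Gaussian limits for embedded vertices are due to Athreya et al. (2016) for ASE, Tang and Priebe (2018) for LSE, and Rubin-Delanchy et al. (2022) for indefinite $B$. Tang and Priebe proposed comparing these limits by Chernoff information and showed that neither embedding dominates.

The closest work to ours is Cape, Tang and Priebe (2019), henceforth CTP. Their main result (Theorem 6 of the arXiv version) concerns $K$ equal blocks with within-block probability $a$ and between-block probability $b<a$. It states that

$$\rho^\star=1+\frac{(a-b)^2\{3a(a-1)+3b(b-1)(K-1)+4abK\}}{4\{a+(K-1)b\}^2\{a(1-a)+b(1-b)\}}.\tag{1}$$

From (1) and a partly numerical study of two-block models, they conclude informally that sparsity favors LSE, while higher density and core-periphery structure favor ASE.

Priebe et al. (2019) later showed that the two embeddings recover different structures in a connectome. Gallagher et al. (2024) used Chernoff information to compare edge weight transformations for ASE. Park and Hao (2026) proved Gaussian limits under normalization by powers of the degree matrix and compared these powers in two-block models. Pham and Gallagher (2026) bounded the angle between the ASE and LSE subspaces. As far as we know, existing evaluations of $\rho^\star$ are confined to families with a few parameters.

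We consider three classes, each of which contains the family in (1) and allows arbitrary $K$.

1. For regular models with two edge probabilities, we obtain a closed form (Theorem 3).
2. For all regular models, we obtain necessary and sufficient density conditions (Theorem 4).
3. For all full rank models, we obtain universal bounds with optimal constants (Theorem 6).

As in CTP, sparsity refers to the size of the entries of $B$, which do not depend on $n$.

## 3 Preliminaries

### 3.1 Notation

Products and quotients of vectors are entrywise, a scalar added to a vector is added to each entry, and $x\cdot y$ is the dot product. For a block $k$, put

$$m_k=(\pi_jB_{kj})_{j=1}^K,\qquad d_k=m_k\cdot\mathbf 1,\qquad r_k=\sqrt{d_k},\qquad p_k=m_k/d_k.$$

Let $B_k$ be the $k$th row of $B$, and let $\sigma_k=\sqrt{B_k(1-B_k)}$. For $w\in\mathbb R^K$, write

$$\bar w_k=p_k\cdot w,\qquad \|w\|_\pi^2=\sum_j\pi_jw_j^2,\qquad \|w\|_k=\|\sigma_kw\|_\pi.$$

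Let $\mathcal V$ be the column space of $B$, and let $D=\operatorname{diag}(d_1,\dots,d_K)$. If the model is regular or has full rank, then $D^{-1}\mathcal V=\mathcal V$ and $\mathbf 1\in\mathcal V$.

### 3.2 Latent positions and limiting covariances

ASE uses the $\operatorname{rank}(B)$ eigenvectors of the adjacency matrix with eigenvalues of largest magnitude, scaled by the square roots of those magnitudes. LSE does the same after dividing each adjacency entry by the square roots of the two vertex degrees.

Write $B_{kl}=\nu_k^\top J\nu_l$, where $\nu_k\in\mathbb R^{\operatorname{rank}(B)}$ and $J$ is diagonal with entries $\pm1$. Put $x^{\otimes2}=xx^\top$, $\Delta=\sum_j\pi_j\nu_j^{\otimes2}$ and $\tilde\Delta=\sum_j\pi_j\nu_j^{\otimes2}/d_j$. Define

$$\Sigma_k=\sum_j\pi_j\sigma_{kj}^2(J\Delta^{-1}\nu_j)^{\otimes2},\qquad
\tilde\Sigma_k=\frac1{d_k}\sum_j\pi_j\sigma_{kj}^2\Big(\frac{J\tilde\Delta^{-1}\nu_j}{d_j}-\frac{\nu_k}{2d_k}\Big)^{\otimes2}.\tag{2}$$

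Let $\hat X_i$ and $\breve X_i$ be the ASE and LSE rows of a vertex in block $k$, after indefinite orthogonal alignment. Rubin-Delanchy et al. (2022) show that

$$\sqrt n(\hat X_i-\nu_k)\Rightarrow\mathcal N(0,\Sigma_k),\qquad n\Big(\breve X_i-\frac{\nu_k}{(\sum_jB_{k\tau_j})^{1/2}}\Big)\Rightarrow\mathcal N(0,\tilde\Sigma_k).$$

These limits motivate the criterion below. Our proofs use only the formulas (2).

## 4 Spectral embedding performance

The Chernoff information between $\mathcal N(\mu_1,S_1/n)$ and $\mathcal N(\mu_2,S_2/n)$ equals $\frac n2C(\mu_1-\mu_2;S_1,S_2)+O(1)$, where

$$C(\delta;S_1,S_2)=\sup_{0<t<1}t(1-t)\,\delta^\top\{tS_1+(1-t)S_2\}^{-1}\delta.$$

The criterion of CTP is

$$\rho^\star=\rho^\star(B,\pi)=\frac{\min_{k\ne l}\mathsf A_{kl}^2}{\min_{k\ne l}\mathsf L_{kl}^2},\tag{3}$$

where $\mathsf A_{kl}^2=C(\nu_k-\nu_l;\Sigma_k,\Sigma_l)$ and $\mathsf L_{kl}^2=C(\nu_k/r_k-\nu_l/r_l;\tilde\Sigma_k,\tilde\Sigma_l)$. ASE is preferred when $\rho^\star>1$, and LSE when $\rho^\star<1$.

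Our starting point removes both the latent positions and the matrix inverse.

**Lemma 2.** *For every model and $k\ne l$, the numbers $\mathsf A_{kl}$ and $\mathsf L_{kl}$ are positive, and*

$$\mathsf A_{kl}=\max_{0\ne w\in\mathcal V}\frac{w\cdot(m_k-m_l)}{\|w\|_k+\|w\|_l},\tag{4}$$

$$\mathsf L_{kl}=\max_{0\ne w\in D^{-1}\mathcal V}\frac{r_k\bar w_k-r_l\bar w_l}{\|w-\bar w_k/2\|_k/r_k+\|w-\bar w_l/2\|_l/r_l}.\tag{5}$$

The ratio of a mean difference to a sum of standard deviations is the minimax linear discriminant criterion of Anderson and Bahadur (1962). For ASE with invertible $B$, Gallagher et al. (2024) give an equivalent expression in block coordinates.

## 5 Network structure and embedding performance

### 5.1 Two-valued regular network structure

**Theorem 3.** *Consider a regular model of any rank whose entries take two values $a\ne b$. Put*

$$\theta=\sum_{j:\,B_{kj}=a}\pi_j,\qquad h=\min_{k\ne l}\ \sum_{j:\,B_{kj}=a,\ B_{lj}=b}\pi_j,$$

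*where $\theta$ does not depend on $k$ by regularity. Then*

$$\rho^\star=1+\frac{h(a-b)^2\{4ab-3\theta a(1-a)-3(1-\theta)b(1-b)\}}{4\{\theta a+(1-\theta)b\}^2\{a(1-a)+b(1-b)\}}.\tag{6}$$

Taking $\theta=h=1/K$ recovers (1) and extends it to $a<b$. The theorem also covers equal blocks linked along a cycle, a hypercube, or any regular graph with distinct neighborhoods. The pattern affects the preference only through $\theta$.

### 5.2 Regular stochastic block models

**Theorem 4.** *Fix $0<\alpha<\beta<1$, and consider models with all entries of $B$ in $[\alpha,\beta]$. The number of blocks, the block probabilities and the rank are arbitrary.*

*(a) Every such regular model has $\rho^\star<1$ if and only if $8\beta-\alpha\le3$.*

*(b) Every such regular model has $\rho^\star>1$ if and only if $8\alpha-\beta\ge3$.*

*(c) Without regularity, both $\rho^\star<1$ and $\rho^\star>1$ occur among such models, already with two blocks and full rank.*

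*When the condition in (a) or (b) fails, a full rank regular model with three blocks has the opposite strict preference.*

**Remark 1 (The thresholds $3/8$ and $1/2$).** A regular model favors LSE if all its entries are at most $3/8$, and favors ASE if all are at least $1/2$. Neither number can be improved. CTP found that entries at most $3/7$ favor LSE in the homogeneous balanced two-block model. That threshold fails for general regular models, but the two boundary lines in Theorem 4 meet at $\alpha=\beta=3/7$.

### 5.3 Full rank stochastic block models

For invertible $B$, the covariance inversion in (3) can be carried out explicitly for every $K$.

**Proposition 5.** *Let $B$ be invertible and $k\ne l$. For $0<t<1$, define the vectors*

$$x=\frac{t\pi\sigma_k^2}{d_k},\qquad y=\frac{(1-t)\pi\sigma_l^2}{d_l},\qquad c=\frac{x-y}{x+y},$$

$$q=p_k-p_l,\qquad g=r_kp_k-r_lp_l+\tfrac12(r_k-r_l)(p_k+p_l).$$

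*With $H=(x+y)\cdot(1-c^2)$, define vectors in $\mathbb R^{K+1}$ by*

$$G=\Big(\frac g{\sqrt{x+y}},\frac{g\cdot c}{\sqrt H}\Big),\qquad W=\Big(\frac q{\sqrt{x+y}},\frac{q\cdot c-4}{\sqrt H}\Big).$$

*Then*

$$\mathsf A_{kl}^2=\sup_t\sum_j\frac{t(1-t)\pi_j(B_{kj}-B_{lj})^2}{t\sigma_{kj}^2+(1-t)\sigma_{lj}^2},\qquad
\mathsf L_{kl}^2=\sup_t\,t(1-t)\Big\{G\cdot G-\frac{(G\cdot W)^2}{W\cdot W}\Big\}.$$

By Theorem 4(c), density does not decide the sign of $\rho^\star-1$ in this class. It does control the size of $\rho^\star$. For $0<R<1$ and $1-R\le r\le1$, define

$$E(r,R)=r\Big\{1+\frac{16(r+R-1)}{(1+r)(2-R)^2}\Big\}^{-1/2},\qquad \kappa=\sup_{r,R}\frac{1-E(r,R)}R.\tag{7}$$

**Theorem 6.** *The constant in (7) satisfies $1.02<\kappa^2<1.023$, and the following hold.*

*(a) Every full rank model, and every regular model, with entries in $[\alpha,\beta]\subset(0,1)$ satisfies*

$$\frac14\cdot\frac{1-\beta}{1-\alpha}\le\rho^\star\le\kappa^2\,\frac{1-\alpha}{1-\beta}.\tag{8}$$

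*In particular, $(1-\beta)/4<\rho^\star<\kappa^2/(1-\beta)$.*

*(b) Both constants are optimal. The sparse limit $\rho^\circ=\lim_{\varepsilon\downarrow0}\rho^\star(\varepsilon B,\pi)$ exists for every model. Over full rank models its infimum is $1/4$ and its supremum is $\kappa^2$. Both are approached with two blocks.*

*(c) Both powers of $1-\beta$ are optimal. For $\pi=(\frac12,\frac12)$ and $\varepsilon\downarrow0$,*

$$\rho^\star\asymp\varepsilon\ \text{ for }B=\begin{bmatrix}1/2&1-\varepsilon\\1-\varepsilon&1-\varepsilon\end{bmatrix},\qquad
\rho^\star\asymp\frac1\varepsilon\ \text{ for }B=\begin{bmatrix}1-\varepsilon&\varepsilon\\\varepsilon&\varepsilon\end{bmatrix}.$$

*(d) The hypothesis in (a) cannot be dropped. Over all models, $\inf\rho^\circ=0$ and $\sup\rho^\circ=\infty$.*

**Remark 2 (Sparse graphs).** ASE can be strictly preferred in arbitrarily sparse full rank models, but its limiting advantage is always below $2.3\%$. The advantage of LSE can approach a factor of four. Numerical evaluation of (7), which the proofs do not use, gives $\kappa^2\approx1.021$.

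**Remark 3 (Core-periphery structure).** Both examples in (c) belong to the balanced core-periphery family $B=\left[\begin{smallmatrix}a&b\\b&b\end{smallmatrix}\right]$. The numerical study in CTP locates the preference for LSE approximately in the region $b<1-4a$. The first example shows that LSE is also preferred, by an unbounded factor, at points near $(a,b)=(\frac12,1)$.

## 6 Discussion and Conclusions

With equal expected degrees, the rule that sparsity favors LSE and density favors ASE holds with the exact thresholds of Theorem 4. With unequal degrees it has exceptions at every density. Theorem 6 supplies the quantitative statement that survives: in sparse full rank models, choosing LSE can cost very little and gain a great deal.

All our results concern the criterion (3), which is built from Gaussian limits. We do not identify it with the error exponent of a clustering algorithm. That requires large deviation arguments, as in Zhang (2023) and Zhou (2026). We also leave open the exact range of $\rho^\star$ for each fixed interval $[\alpha,\beta]$.

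## 7 Supplementary material

Subscripts $kl$ are omitted when the pair of blocks is fixed. The index $i$ then ranges over $\{k,l\}$.

### 7.1 Proofs of Lemma 2 and Proposition 5

For positive definite $S$, we have $\delta^\top S^{-1}\delta=\max_\xi(\xi\cdot\delta)^2/\xi^\top S\xi$. For $x,y>0$,

$$\min_{0<t<1}\Big\{\frac{x^2}{1-t}+\frac{y^2}t\Big\}=(x+y)^2.\tag{9}$$

Exchanging the suprema over $t$ and $\xi$ gives

$$C(\delta;S_1,S_2)^{1/2}=\max_{\xi\ne0}\frac{\xi\cdot\delta}{(\xi^\top S_1\xi)^{1/2}+(\xi^\top S_2\xi)^{1/2}}.$$

For ASE, set $w_j=\xi^\top J\Delta^{-1}\nu_j$. This is a linear bijection onto $\mathcal V$, with $w\cdot m_k=\xi\cdot\nu_k$ and $\xi^\top\Sigma_k\xi=\|w\|_k^2$.

For LSE, set $w_j=\xi^\top J\tilde\Delta^{-1}\nu_j/d_j$. This is a linear bijection onto $D^{-1}\mathcal V$, with $w\cdot m_k=\xi\cdot\nu_k$ and $\xi^\top\tilde\Sigma_k\xi=\|w-\bar w_k/2\|_k^2/d_k$.

The map $w\mapsto w-\bar w_k/2$ is injective, so all the covariances are positive definite, and (4) and (5) follow. For positivity, note that $\nu_k\ne\nu_l$. Moreover, $\nu_k/r_k=\nu_l/r_l$ would imply $m_k/r_k=m_l/r_l$. Summing entries would give $r_k=r_l$ and hence $B_k=B_l$, which is excluded. This proves Lemma 2.

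If $B$ is invertible, $w$ ranges over $\mathbb R^K$. The ASE quadratic forms are diagonal in $w$, which gives the first formula of Proposition 5. For LSE, make the invertible substitution $u=w-(\bar w_k+\bar w_l)/4$, and put $s=u\cdot q/4$. The mean difference is $g\cdot u$, and the interpolated variance is

$$x\cdot(u-s)^2+y\cdot(u+s)^2=Z\cdot Z,\qquad Z=\big(\sqrt{x+y}\,(u-sc),\ s\sqrt H\big).$$

Here $g\cdot u=G\cdot Z$, and the constraint $s=u\cdot q/4$ reads $W\cdot Z=0$. The maximum of $(G\cdot Z)^2/(Z\cdot Z)$ is therefore the squared length of the projection of $G$ onto $W^\perp$. □

### 7.2 An identity for regular models

Let $d$ be the common value of the $d_k$, and fix $k\ne l$. Put

$$f=B_k-B_l\in\mathcal V,\qquad \delta=\pi f,\qquad \gamma=1-B_k-B_l,\qquad v_i=\pi\cdot\sigma_i^2,$$

$$\mathcal U=\{u\in\mathcal V:u\cdot\delta=1\},\qquad N(u)=\|u\|_k+\|u\|_l,\qquad \Gamma(u)=u\cdot(\delta\gamma).$$

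Then $\mathbf 1\cdot\delta=0$. By (4),

$$1/\mathsf A=\min_{\mathcal U}N\le N(f)/\|f\|_\pi^2.\tag{10}$$

**Lemma 7.** *For a regular model,*

$$\frac1{\mathsf L^2}=\min_{0<t<1,\ u\in\mathcal U}\Big\{\frac{\|u\|_k^2}{1-t}+\frac{\|u\|_l^2}t-\frac{\Gamma(u)}d+\frac{(1-t)v_k+tv_l}{4d^2}\Big\}.\tag{11}$$

*If $\gamma$ has a constant value $\gamma_0$ on the support of $f$, then*

$$\frac1{\mathsf L^2}=\frac1{\mathsf A^2}+\frac{v_k-4d\gamma_0}{4d^2}.\tag{12}$$

*Proof.* By (5) and (9), $1/\mathsf L^2$ is the attained minimum of

$$\frac{\|w-\bar w_k/2\|_k^2}{1-t}+\frac{\|w-\bar w_l/2\|_l^2}t$$

over $w\in\mathcal U$ and $0<t<1$. For fixed $t$, the substitution $u=w-\{t\bar w_k+(1-t)\bar w_l\}/2$ is a bijection of $\mathcal U$. Since $\bar w_k-\bar w_l=1/d$, it gives

$$w-\frac{\bar w_k}2=u-\frac{1-t}{2d},\qquad w-\frac{\bar w_l}2=u+\frac t{2d}.$$

Expanding the squares and using $\pi(\sigma_k^2-\sigma_l^2)=\delta\gamma$ yields (11). In the special case, $\Gamma=\gamma_0$ on $\mathcal U$ and $v_k-v_l=\gamma_0\,\mathbf 1\cdot\delta=0$. Then (9) and (10) give (12). □

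### 7.3 Proof of Theorem 3

Let $s=a(1-a)+b(1-b)$. By regularity, the sets $\{j:f_j=a-b\}$ and $\{j:f_j=b-a\}$ have the same $\pi$-mass, say $h_{kl}$. Hence $\|f\|_k^2=\|f\|_l^2=h_{kl}(a-b)^2s$. On the support of $f$ we have $\sigma_k^2+\sigma_l^2=s$, so

$$w\cdot\delta=\frac1s\sum_i\sum_j\pi_j\sigma_{ij}^2w_jf_j\le\frac{N(w)\|f\|_k}s,$$

with equality at $w=f\in\mathcal V$. Thus $\mathsf A_{kl}^2=h_{kl}(a-b)^2/s$.

Identity (12) applies to every pair, with $\gamma_0=1-a-b$ and $v_k=v:=\theta a(1-a)+(1-\theta)b(1-b)$. Since $d=\theta a+(1-\theta)b$, we have $d\gamma_0=v-ab$. Therefore

$$\mathsf L_{kl}^{-2}=\mathsf A_{kl}^{-2}+\frac{4ab-3v}{4d^2}.$$

The added term does not depend on the pair, so one pair attains both minima in (3). This gives (6). □

### 7.4 Proof of Theorem 4

We use two observations. First, for $g\in\mathbb R^K$, split $g=\sum_i\sigma_ig/(\sigma_k+\sigma_l)$ and apply Cauchy–Schwarz to each term. This gives

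$$\sum_j\pi_ju_jg_j\le N(u)\,\Big\|\frac g{\sigma_k+\sigma_l}\Big\|_\pi.\tag{13}$$

Second, for a regular model and $0<t<1$,

$$d(1-\beta)<(1-t)v_k+tv_l<d(1-\alpha).\tag{14}$$

The inequalities are strict because rows $k$ and $l$ are distinct.

#### 7.4.1 Sufficiency in (a)

The hypothesis reads $1-\alpha\le4(1-2\beta)$, so $\beta<1/2$. Let $u$ minimize $N$ on $\mathcal U$. By (10), $N(u)\le2\sqrt{\beta(1-\beta)}/\|f\|_\pi$. Also $B_i\le\sigma_i\sqrt{\beta/(1-\beta)}$ entrywise. Applying (13) with $g=f(B_k+B_l)$ gives

$$1-\Gamma(u)\le N(u)\,\|f\|_\pi\sqrt{\beta/(1-\beta)}\le2\beta.$$

Insert $u$ in (11), together with the $t$ that is optimal in (9). By (14),

$$\frac1{\mathsf L^2}<\frac1{\mathsf A^2}-\frac{1-2\beta}d+\frac{1-\alpha}{4d}\le\frac1{\mathsf A^2}.$$

This holds for every pair, so $\rho^\star<1$.

#### 7.4.2 Sufficiency in (b)

The hypothesis reads $1-\beta\ge4(1-2\alpha)$. It implies $\alpha>3/7$ and $\beta\le\min(1,8\alpha-3)\le2\alpha$. We first show that

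$$\mathsf A^2\le\frac d{1-\alpha},\qquad 1+\Gamma(u)\le2(1-\alpha)\,\mathsf A\,N(u)\quad\text{for all }u\in\mathcal U.\tag{15}$$

For the first bound, let $x\ge y$ be the two entries $B_{kj},B_{lj}$. Since $x\le2y$,

$$\frac{f_j^2}{(\sigma_{kj}+\sigma_{lj})^2}\le\frac{(x-y)^2}{y(1-y)}\le\frac{x-y}y\le\frac{x+y}{3\alpha}.$$

So (13) with $g=f$ gives $\mathsf A^2\le2d/(3\alpha)\le d/(1-\alpha)$.

For the second bound, define the vectors

$$\omega_i=\frac{\sigma_i}{\sigma_k+\sigma_l},\qquad \lambda=\frac{1+\gamma}{\sigma_k+\sigma_l}=\sum_i\omega_i\sqrt{\frac{1-B_i}{B_i}},$$

$$X=\frac\alpha{1-\alpha}\sum_i\omega_i\frac{1-B_i}{B_i},\qquad Y=\frac{\sigma_k^2+\sigma_l^2}{2\alpha(1-\alpha)}.$$

Direct calculation gives

$$X+Y-2=\sum_i\frac{B_i-\alpha}{1-\alpha}\Big(\frac{1-B_i-\alpha}{2\alpha}-\frac{\omega_i}{B_i}\Big).$$

Since $\sigma_k+\sigma_l\le1$ and $\alpha\ge1/3$,

$$\frac{\omega_i}{B_i}\ge\frac{\sigma_i}{B_i}\ge1-B_i\ge\frac{1-B_i-\alpha}{2\alpha}.$$

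Hence $X+Y\le2$ entrywise. Let $\bar X,\bar Y$ be the averages of $X,Y$ with weights $\pi_jf_j^2/\|f\|_\pi^2$. Then $\bar X\bar Y\le1$. By convexity of the square,

$$\|\lambda f\|_\pi^2\le\frac{1-\alpha}\alpha\bar X\|f\|_\pi^2,\qquad N(f)^2\le4\alpha(1-\alpha)\bar Y\|f\|_\pi^2.$$

Multiplying these and using (10) gives $\|\lambda f\|_\pi\le2(1-\alpha)\|f\|_\pi^2/N(f)\le2(1-\alpha)\mathsf A$. Now (13) with $g=f(1+\gamma)$ completes the proof of (15).

Let $(t,u)$ attain the minimum in (11), and put $z=\mathsf AN(u)\ge1$. By (9), (14) and (15),

$$\frac1{\mathsf L^2}-\frac1{\mathsf A^2}>\frac{z^2-1}{\mathsf A^2}-\frac{2(1-\alpha)z-1}d+\frac{1-2\alpha}d\ge\frac{1-\alpha}d(z-1)^2\ge0.$$

This holds for every pair, so $\rho^\star>1$.

#### 7.4.3 Necessity in (a) and (b)

Take $x\in(\alpha,\beta)$ and $y\in\{\alpha,\beta\}$ with $8x-y\ne3$. Set

$$\pi=(\varepsilon,\varepsilon,1-2\varepsilon),\qquad B=\begin{bmatrix}x+\eta&x-\eta&y\\x-\eta&x+\eta&y\\y&y&y'\end{bmatrix},\qquad y'=y+\frac{2\varepsilon(x-y)}{1-2\varepsilon}.$$

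For small positive $\varepsilon$ and $\eta$, this model is regular, its entries lie in $[\alpha,\beta]$, and $\det B=4\eta(xy'-y^2)\ne0$.

Identity (12) applies to the pair $(1,2)$ with $\gamma_0=1-2x$. As $\varepsilon,\eta\to0$,

$$v_1-4d\gamma_0\to y(8x-y-3).$$

Fix a small $\varepsilon$ and let $\eta\to0$. By (4) and (5), $\mathsf A_{12}$ and $\mathsf L_{12}$ tend to zero, while the values for the other pairs have positive limits. So the pair $(1,2)$ eventually attains both minima in (3), and $\rho^\star-1$ has the sign of $8x-y-3$.

If $8\beta-\alpha>3$, take $y=\alpha$ and $x$ near $\beta$. If $8\alpha-\beta<3$, take $y=\beta$ and $x$ near $\alpha$.

#### 7.4.4 Part (c)

Choose $b,c\in(\alpha,\beta)$ with $V_b\ne V_c$, where $V_x=x(1-x)$, and put $g=b-c$. For small $h\ne0$ of either sign, consider the full rank model

$$\pi=(1-h^2,h^2),\qquad B=\begin{bmatrix}b+h&b\\b&c\end{bmatrix}.$$

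The two block norms of the vector $(\xi,\eta/h)$ are

$$N_1(\xi,\eta)=\sqrt{(1-h^2)V_{b+h}\xi^2+V_b\eta^2},\qquad N_2(\xi,\eta)=\sqrt{(1-h^2)V_b\xi^2+V_c\eta^2}.$$

By (4),

$$\frac{\mathsf A}{|h|}=\max_{\xi,\eta}\frac{\xi+g\eta}{N_1(\xi,\eta)+N_2(\xi,\eta)}+O(h^2).$$

In (5), write $w=(2x,y/h)$ and $(\xi,\eta)=(x-hy/2,\ y-hx)$. We have $d_1=b+h-h^3$ and $d_2=b-gh^2$. Uniformly for bounded $(x,y)$,

$$\bar w_1=2x+hy+O(h^2),\qquad \bar w_2=2x+hyc/b+O(h^2),$$

$$\frac{\sqrt b}h(r_1\bar w_1-r_2\bar w_2)=x\Big(1-hg-\frac h{4b}\Big)+y\Big(g-\frac h2\Big)+O(h^2).$$

Substituting these into (5) gives

$$\frac{\mathsf L}{|h|}=\max_{\xi,\eta}\frac{(1-\frac h{4b})\xi+g\eta}{(1-\frac h{2b})N_1(\xi,\eta)+N_2(\xi+\frac{hg\eta}{2b},\eta)}+O(h^2).$$

At $h=0$ the two objectives coincide. Their maximizer on the unit circle is unique, because $N_1+N_2$ is a strictly convex norm. Rescale it so that $\xi+g\eta=1$. Stationarity then reads $\nabla(N_1+N_2)=(N_1+N_2)(1,g)$, which gives $V_b\xi=N_1N_2$ and $\eta\ne0$. In particular, $\xi>0$ and $\partial_\xi N_2=N_1$.

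We now use Danskin's (1966) theorem: the maximum of a smooth family over a compact set is differentiable at any parameter where the maximizer is unique, and its derivative is the partial derivative at that maximizer. This yields $\log(\mathsf L/\mathsf A)=c_0h+o(h)$, where

$$c_0=-\frac\xi{4b}+\frac{N_1(1-g\eta)}{2b(N_1+N_2)}=\frac\xi{4b}\cdot\frac{N_1-N_2}{N_1+N_2}.$$

Since $N_1^2-N_2^2=(V_b-V_c)\eta^2\ne0$, we have $c_0\ne0$. The two signs of $h$ therefore give opposite preferences. □

### 7.5 Proof of Theorem 6

#### 7.5.1 The constant $\kappa$

Substitution in (7) gives $E(0.7,0.35)<0.6464$. Hence $\kappa>0.3536/0.35>1.01$ and $\kappa^2>1.02$.

For the upper bound, write $E=E(r,R)$ and $x=1-R$. Only points with $1-E>R$ matter, so assume $E<x\le r$. By (7),

$$r-x=\frac{(1+x)^2(1+r)(r^2-E^2)}{16E^2}\ge\frac{(1+E)^2(1+r)(r+E)}{16E^2}(r-E).\tag{16}$$

By the AM–GM inequality, the last fraction is at least $r/\sqrt E$. Since $r-x<r-E$, we obtain a fact needed later:

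$$r^2<E<r\qquad\text{whenever }1-E>R.\tag{17}$$

Put $g=r-E$. Inserting $(1+r)(r+E)\ge2E(1+E)+(1+3E)g$ in (16) gives

$$0<x-E\le\frac{(1-E)(E^2+4E-1)}{8E}\,g-\frac{(1+E)^2(1+3E)}{16E^2}\,g^2.$$

Thus $E^2+4E-1>0$, so $E>1/5$. Maximize the right side over $g$, and use the identity $(61E-9)(1+E)-25(E^2+4E-1)=(6E-4)^2$. The result is

$$\frac{x-E}{1-E}\le\frac{(1-E)(E^2+4E-1)^2}{16(1+E)^2(1+3E)}\le\frac{(1-E)(61E-9)^2}{10^4(1+3E)}.$$

With $z=E-2/3>-7/15$,

$$112(1+3E)-(1-E)(61E-9)^2=\tfrac{47}{27}+51z+(2623+3721z)z^2\ge1+51z+800z^2>0.$$

Hence $x-E\le0.0112(1-E)$, that is, $R\ge0.9888(1-E)$. So $\kappa^2\le0.9888^{-2}<1.023$.

#### 7.5.2 The sparse limit and its dual form

Define $\mathsf A^\circ$ and $\mathsf L^\circ$ by replacing $\sigma_{ij}^2$ with $B_{ij}$ in (4) and (5), and define $\rho^\circ$ from them as in (3). Multiplying $B$ by $\varepsilon$ multiplies both $\mathsf A^\circ$ and $\mathsf L^\circ$ by $\sqrt\varepsilon$. Thus $\rho^\circ$ is scale invariant, and examples need only be specified up to scale.

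Since $(1-\beta)B_{ij}\le\sigma_{ij}^2\le(1-\alpha)B_{ij}$,

$$\frac{1-\beta}{1-\alpha}\,\rho^\circ\le\rho^\star\le\frac{1-\alpha}{1-\beta}\,\rho^\circ.$$

This identifies $\rho^\circ$ as the sparse limit. It also reduces part (a) to proving $\mathsf L^\circ/2\le\mathsf A^\circ\le\kappa\mathsf L^\circ$ for each pair, under the assumption $\mathbf 1\in\mathcal V=D^{-1}\mathcal V$.

Let $N_k,N_l$ be norms on $\mathcal V$, with dual norms $N_k^*,N_l^*$. The dual unit ball of $N_k+N_l$ is the sum of the two dual unit balls, because support functions add. For linear functionals $\mu_k,\mu_l\in\mathcal V^*$, it follows that

$$\max_{w\ne0}\frac{(\mu_k-\mu_l)(w)}{N_k(w)+N_l(w)}=\min_{z\in\mathcal V^*}\max_iN_i^*(z-\mu_i).$$

This is the touching-ellipsoids form of the minimax discriminant (Lanckriet et al., 2002).

For each $i$, decompose $w=c\mathbf 1+u$ with $\bar u_i=0$. The squared norms for ASE and LSE are $d_i(c^2+p_i\cdot u^2)$ and $c^2/4+p_i\cdot u^2$. The corresponding mean functionals take the values $d_ic$ and $r_ic$. Define the nonnegative quadratic form

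$$Q_i(z)=\sup\{z(u)^2:\ u\in\mathcal V,\ \bar u_i=0,\ p_i\cdot u^2\le1\}.$$

Then

$$(\mathsf A^\circ)^2=\min_{y\in\mathcal V^*}\max_i\frac{(y(\mathbf 1)-r_i^2)^2+Q_i(y)}{r_i^2},\qquad
(\mathsf L^\circ)^2=\min_{z\in\mathcal V^*}\max_i\big\{4(z(\mathbf 1)-r_i)^2+Q_i(z)\big\}.\tag{18}$$

The same forms $Q_i$ occur in both problems. We can therefore compare them by rescaling a minimizer of one and inserting it in the other.

#### 7.5.3 The lower bound in (a)

Let $y$ attain $R=\mathsf A^\circ$ in (18), and put $e=y(\mathbf 1)$. If $e\le0$, then $R\ge\max_ir_i$, and $z=0$ gives $\mathsf L^\circ\le2R$.

Otherwise, define $0<r_-<r_+$ by $r_+r_-=e$ and $r_+-r_-=R$. Then

$$0\le Q_i(y)\le R^2r_i^2-(e-r_i^2)^2=(r_+^2-r_i^2)(r_i^2-r_-^2),$$

so $r_-\le r_i\le r_+$. Take $z=y/r_+$, for which $z(\mathbf 1)=r_-$. Since $(r_++r_i)(r_i+r_-)\le4r_+^2$,

$$4(z(\mathbf 1)-r_i)^2+Q_i(z)\le4(r_i-r_-)^2+4(r_+-r_i)(r_i-r_-)=4R(r_i-r_-)\le4R^2.$$

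Hence $\mathsf L^\circ\le2\mathsf A^\circ$.

#### 7.5.4 The upper bound in (a)

Put $T(r,e)=(1-r^2)(r^2/e^2-1)$. With $s=1-R/2$, direct expansion gives

$$4(s-r)^2+s^2T(r,E(r,R))=R^2,\qquad \frac{(e-r^2)^2+e^2T(r,e)}{r^2}=(1-e)^2.\tag{19}$$

Let $z$ attain $R=\mathsf L^\circ$ in (18), and put $s=z(\mathbf 1)$. Then $|r_i-s|\le R/2$. By scaling we may assume $s+R/2=1$, so that $1-R\le r_i\le1$.

If $\kappa R\ge1$, then $y=0$ gives $\mathsf A^\circ\le1\le\kappa R$. Otherwise $R<1$, and (7) shows that $e=1-\kappa R$ satisfies $0<e\le E(r_i,R)$ for both $i$. By the first identity in (19),

$$Q_i(z)/s^2\le T(r_i,E(r_i,R))\le T(r_i,e).$$

Take $y=(e/s)z$ in (18). The second identity gives $\mathsf A^\circ\le1-e=\kappa\mathsf L^\circ$. This proves (a).

#### 7.5.5 Part (b)

Formula (6) with $\theta=h=1/2$ gives $\rho^\circ=1-3(a-b)^2/\{4(a+b)^2\}$. This tends to $1/4$ as $b/a\to0$.

For the supremum, fix $(r,R)$ with $1-E>R$, where $E=E(r,R)$. By (17), $T=T(r,E)$ is positive. Put $q=T/(1+T)$. For $0<\varepsilon<q$, prescribe

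$$r_1=1,\qquad r_2=r,\qquad p_1=(1-\varepsilon,\varepsilon),\qquad p_2=(1-q,q).$$

Choose $\pi$ with $\pi_1\varepsilon=\pi_2r^2(1-q)$, and set $B_{ij}=r_i^2p_{ij}/\pi_j$. This matrix is positive, symmetric and invertible, and it realizes the prescribed data. For $z=(z_1,z_2)$,

$$Q_i(z)=\frac{\{z_2-p_{i2}(z_1+z_2)\}^2}{p_{i1}p_{i2}}.$$

Take $z=(s,0)$ with $s=1-R/2$. Then $Q_2(z)=s^2T$, and $Q_1(z)\to0$ as $\varepsilon\to0$. By (18) and (19), $\limsup\mathsf L^\circ\le R$.

A minimizer $y$ for $\mathsf A^\circ$ has objective at most $1$, by comparison with $y=0$. So $|y(\mathbf 1)-1|\le1$ and $Q_1(y)\le1$. These minimizers are therefore bounded, and all their limit points have the form $(e,0)$. Hence

$$\liminf(\mathsf A^\circ)^2\ge\inf_e\max\Big\{(1-e)^2,\ \frac{(e-r^2)^2+e^2T}{r^2}\Big\}.$$

For $e\le E$, the first term is at least $(1-E)^2$. For $e\ge E$, the second term is increasing by (17), and it equals $(1-E)^2$ at $e=E$ by (19). Thus $\liminf\rho^\circ\ge(1-E)^2/R^2$. Taking the supremum over $(r,R)$ proves (b).

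#### 7.5.6 Parts (c) and (d)

In the first example of (c), only the first coordinate of $m_1-m_2$ is nonzero, and $\sigma_{11}=1/2$. So $\mathsf A=O(1)$. For $w=(2,5)$, we have $\bar w_1=4+O(\varepsilon)$ and $\bar w_2=7/2$. The numerator of (5) tends to $2\sqrt3-7/2\ne0$, and the denominator is $O(\sqrt\varepsilon)$. Hence $\rho^\star=O(\varepsilon)$.

In the second example, $w=(1,0)$ gives $\mathsf A^2\ge(1-2\varepsilon)^2/(8\varepsilon)$. In (5), the term $\|w-\bar w_2/2\|_2/r_2$ is $\sqrt{1-\varepsilon}$ times a fixed norm, and the numerator is bounded on the unit ball of that norm. So $\mathsf L=O(1)$ and $1/\rho^\star=O(\varepsilon)$. Part (a) supplies the matching bounds in both examples.

For (d), write $\mathbb Ex=\pi\cdot x$. If $B\propto xx^\top$, then $\mathcal V$ is spanned by $x$ and $D^{-1}\mathcal V$ by $\mathbf 1$. The sparse versions of (4) and (5) give

$$\rho^\circ=\frac{(\mathbb Ex^2)^2}{\mathbb Ex\ \mathbb Ex^3}.$$

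For $x=(1,\varepsilon)$ and $\pi_1=\varepsilon^2$, this is asymptotic to $4\varepsilon$.

For the other direction, take $M>2$ and

$$B\propto\mathbf 1\mathbf 1^\top+c\,xx^\top,\qquad x=(0,\eta,1,M),\qquad \pi=\big(\tfrac14,\tfrac14,\tfrac12-\tfrac1M,\tfrac1M\big).$$

Here $\mathcal V=\operatorname{span}(\mathbf 1,x)$ and $D^{-1}\mathcal V=\operatorname{span}(\mathbf 1,1/(1+cx\,\mathbb Ex))$. As $\eta\to0$, only rows 1 and 2 merge, so that pair eventually attains both minima. To first order in $\eta$, the sparse versions of both objectives equal $-c\eta\,\mathbb E(ux)/(2\|u\|_\pi)$, with $u=w$ in (4) and $u=w-\mathbb Ew/2$ in (5). Consequently

$$\rho^\circ\to\|x\|_\pi^2/\|Px\|_\pi^2,$$

where $P$ is the $\pi$-orthogonal projection onto $D^{-1}\mathcal V$, and everything is evaluated at $\eta=0$. As $c\to\infty$, this space tends to the span of $\mathbf 1$ and the indicator of $\{x>0\}$. So $\|Px\|_\pi^2\to2(\mathbb Ex)^2\le9/2$, whereas $\|x\|_\pi^2\ge M$. Since $M$ is arbitrary, (d) follows. □
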